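# When State Constraints Destroy Attack Resilience: Exact Conditions for Linear Discrete-time Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of an unknown-input Kalman filter does not depend on the actuator attack. We ask when a correct state constraint can be fed back into this filter without losing stability. The plants considered have nondegenerate noise, a bounded unconstrained filter covariance and possibly further unconstrained states. Among memoryless constraint updates that do not increase the covariance, we characterize those that preserve stability for all such plants. On a polyhedron with interior, density truncation and projection with an active-set covariance update do so exactly when every constraint slack is bounded. For a double integrator with correlated sensor noise, a constant attack can make both filters diverge.

## I. Introduction

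A cyber-physical system under actuator attack must estimate its state without knowing its input. Unknown-input filters do this by cancelling the attack from the error dynamics. It is tempting to improve them with physical constraints on the state. However, the attacker steers the state and therefore influences when a constraint becomes active. This paper asks whether the attacker can turn the defender's correct constraints against the filter.

*Literature review.* The unbiased minimum-variance filter for unknown inputs was developed in [1], [2], and input constraints were added in [3]. Methods for state constraints are surveyed in [4]. They differ in how they treat the covariance. Active inequalities are left out of the covariance update in [5], while the moments of a truncated Gaussian density are used in [6]. Wan, Kim, Hovakimyan and Voulgaris [7] project the estimate, update the covariance as if the active inequalities were equalities, and state that the result is practically exponentially stable in mean square. The same property is announced in [8].

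The closest earlier results are sufficient conditions. Projection onto a convex set in the metric of a quadratic Lyapunov function preserves convergence [9], [10]. Moving horizon estimation is stable under conditions that keep its arrival cost from overstating past information [11]. The sufficiency part of Theorem 1 builds on these ideas. Its necessity part builds a destabilizing system from a violating signal, as in converse small-gain theorems [12]. Divergence caused by an overconfident covariance is classical [13], and real unstable eigenvalues of an active mode are known to produce unbounded trajectories in safety filters for control [14]. We know of no earlier necessary and sufficient condition on the constraint update.

*Contribution.* A *rule* is a memoryless update of the estimate and covariance that does not increase the covariance. It is *safe* if it gives an input-to-state error bound, uniform over attacks, for every plant satisfying Assumption 1 below.

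1. We characterize the safe rules for an arbitrary closed constraint set, and the sets that admit a safe rule with feasible estimates.
2. On a polyhedron, a rule whose estimate stays near the projection is safe exactly when it gains no information along the recession cone. This gives a minimal correction of the algorithm in [7].
3. On a polyhedron with interior and an unbounded slack, the rule of [7], its damped versions and density truncation each diverge in mean square for some stable, fully measured plant.
4. For a fixed time-invariant plant and one half-space constraint that the attack can influence, an eigenvalue test decides whether the filter of [7] keeps its error bound while the constraint stays active.

The counterexamples in items 1–3 use additional unconstrained states and place no bound on the attack. We also give one with a constant attack on the vehicle model of [7], with different noise covariances. It shows that Theorem 2 of [7] does not hold as stated.

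Section II formulates the problem and Section III describes the filters. Section IV contains the main results, Section V the vehicle example, and Section VI the conclusion. Proofs are collected in the Appendix.

## II. Preliminaries

### A. Notations

Symmetric matrices are compared in the semidefinite order, and $\dagger$ denotes the pseudoinverse. The $i$th entry of a vector $a$ is $a(i)$. For $S>0$ we write $\|a\|_S=(a^\top S^{-1}a)^{1/2}$. Note that $FSF^\top\le\rho^2W$, with $W>0$, implies $\|Fa\|_W\le\rho\|a\|_S$. A point of the constraint set nearest to $m$ in $\|\cdot\|_S$ is denoted by $\Pi_S(m)$. The constant $c\ge0$ may change from line to line.

### B. Motivation

An active inequality shows that the *estimate* has crossed the boundary. The state itself may be far inside the feasible set. If the filter reduces its covariance at that moment, it gives less weight to the next measurement, which would have corrected it. An attacker who repeats this can hold the estimate at the boundary while the state moves away.

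### C. Problem Statement

Consider the plant
$$x_{k+1}=A_kx_k+G_kd_k+w_k,\qquad y_k=C_kx_k+v_k,\tag{1}$$
where $x_k\in\mathbb R^n$ and $d_k\in\mathbb R^p$ is the attack. A known input cancels from the estimation step and is omitted. The noises are modelled as independent centered Gaussian vectors with covariances $Q_k,R_k>0$. The filter starts from an estimate $\hat x_0^u$ with covariance $\Sigma_0>0$ and error $e_0=x_0-\hat x^u_0$.

The first $n_c\le n$ coordinates, $\xi_k=Ex_k$ with $E=[I\ \ 0]$, are constrained to a non-empty closed set $\mathcal X\subset\mathbb R^{n_c}$. Let $\mathcal F_k$ be the event that $\xi_0,\dots,\xi_k\in\mathcal X$.

**Assumption 1.** The matrices $A_k,G_k,C_k,Q_k^{\pm1},R_k^{\pm1}$ are bounded, and $C_{k+1}G_k$ has rank $p$. For every $\Sigma_0>0$, the unknown-input filter that ignores the constraint has bounded covariance.

A filter with error $\tilde x_k=x_k-\hat x_k$ is *resilient* if, for each $\Sigma_0>0$, there are $c$ and $\rho\in(0,1)$ such that on $\mathcal F_k$
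$$\|\tilde x_k\|\le c\Big(1+\rho^k\|e_0\|+\sum_{j=1}^k\rho^{k-j}(\|w_{j-1}\|+\|v_j\|)\Big)\tag{2}$$
for all $k$, initial conditions, attacks and noise sequences.

Gaussian noise cannot in general respect a hard constraint surely, so mean-square statements are also made on $\mathcal F_k$. Inequality (2) implies practical exponential stability in that sense:
$$\mathbb E[\|\tilde x_k\|^2\mathbf 1_{\mathcal F_k}]\le c\,(1+\rho^{2k}\mathbb E\|e_0\|^2).$$

The problem is the following. *Given $\mathcal X$, determine which constraint updates make the filter resilient for every plant, of any dimension $n\ge n_c$, that satisfies Assumption 1.* These are the safe updates.

## III. Algorithm Design

### A. Algorithm Statement

A rule is a measurable map $(m,S)\mapsto(m',S')$, defined for $m\in\mathbb R^{n_c}$ and $S>0$, with $0\le S'\le S$. The filter alternates two steps.

1) *Constraint update.* Apply the rule to $m_k=E\hat x_k^u$ and $S_k=E\Sigma_kE^\top$. With $T_k=\Sigma_kE^\top S_k^{-1}$, set
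$$\hat x_k=\hat x_k^u+T_k(m_k'-m_k),\qquad P_k=\Sigma_k-T_k(S_k-S_k')T_k^\top.\tag{3}$$
This keeps the conditional law of the other coordinates given $\xi_k$, and $0\le P_k\le\Sigma_k$.

2) *Unknown-input estimation.* Set
$$\hat x_{k+1}^u=A_k\hat x_k+K_k(y_{k+1}-C_{k+1}A_k\hat x_k),\tag{4}$$
$$\Sigma_{k+1}=F_kP_kF_k^\top+\Omega_k,\tag{5}$$
where $F_k=(I-K_kC_{k+1})A_k$ and
$$\Omega_k=(I-K_kC_{k+1})Q_k(I-K_kC_{k+1})^\top+K_kR_{k+1}K_k^\top .$$
The gain $K_k$ is the unique minimizer of $\Sigma_{k+1}$, in trace and in the semidefinite order, subject to $K_kC_{k+1}G_k=G_k$ [1], [2].

Step 2 combines the prediction, attack estimation, time update and measurement update of [7]. The state estimate there uses the unprojected attack estimate, so we omit attack constraints.

Let $\mathcal X=\{\xi:\mathcal B\xi\le g\}$ be a polyhedron. Its recession cone is $\mathcal X_\infty=\{r:\mathcal Br\le0\}$, and its *slacks* are the entries of $g-\mathcal B\xi$. Three rules are of particular interest.

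- **Projection $\mathsf P_\theta$, $0<\theta\le1$.** Take $m'=\Pi_S(m)$ and
$$S'=S-\theta S\bar{\mathcal B}^\top(\bar{\mathcal B}S\bar{\mathcal B}^\top)^\dagger\bar{\mathcal B}S,\tag{6}$$
where $\bar{\mathcal B}$ consists of the rows active at $m'$. The algorithm of [7] is $\mathsf P_1$.
- **Truncation $\mathsf T$**, for $\mathcal X$ with interior. Take the mean and covariance of $N(m,S)$ conditioned on $\mathcal X$. Here $S'\le S$ by the Brascamp–Lieb inequality [15]. In [6] this operation is applied one constraint at a time.
- **Selective projection $\mathsf P^\circ$.** Use $\mathsf P_1$, but replace $\bar{\mathcal B}$ in (6) by a basis of the intersection of its row space with $\mathcal X_\infty^\perp$.

The space $\mathcal X_\infty^\perp$ is spanned by the rows whose slack is bounded on $\mathcal X$. It can be found offline with one linear program per row.

### B. Error Dynamics

The error $e_k=x_k-\hat x_k^u$ satisfies
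$$e_{k+1}=F_k\tilde x_k+\nu_{k+1},\qquad \nu_{k+1}=(I-K_kC_{k+1})w_k-K_kv_{k+1}.\tag{7}$$
The attack can therefore reach the error only through the rule.

**Lemma 1.** Under Assumption 1, for any choices $0\le P_k\le\Sigma_k$, we have $\underline pI\le\Sigma_k\le\bar pI$, $\Omega_k\ge\underline pI$ and $\|K_k\|\le c$. The positive constants depend only on the plant and $\Sigma_0$.

In particular, the reported covariance stays bounded in every divergent run below.

## IV. Analysis

### A. Characterization of Safe Rules

**Theorem 1.** A rule is safe if and only if, for every $\varepsilon>0$ and every compact set $\mathcal S$ of positive definite matrices, there is $c$ such that
$$\|\xi-m'\|_{S'+\varepsilon S}\le\|\xi-m\|_S+c\tag{8}$$
for all $\xi\in\mathcal X$, $m\in\mathbb R^{n_c}$ and $S\in\mathcal S$.

Thus, after an arbitrarily small covariance inflation, a safe rule moves no feasible point more than a bounded number of standard deviations further away. The set need not be convex, and the rule need not be continuous.

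The converse uses plants with state $x=(\xi,z)\in\mathbb R^{2n_c}$ of the form
$$\xi_{k+1}=\Lambda_k\xi_k+z_k+w_k^\xi,\qquad z_{k+1}=U\xi_k+Vz_k+d_k+w_k^z,\tag{9}$$
with $y_k=x_k+v_k$ and $R_k=\operatorname{diag}(R_k^\xi,R^z)$. Let $Q_k^\xi$ be the covariance of $w_k^\xi$. These plants have three useful properties:

- The gain $K_k=I$ is admissible, so $\Sigma_k\le R_k$ for $k\ge1$.
- The choice of $x_0$ and $d$ can produce any noise-free trajectory $\xi_k$.
- For constant $\Lambda$, the choice $U=-\Lambda^2$, $V=-\Lambda$ gives $A^2=0$.

**Lemma 2.** For (9) and $k\ge1$, we have $\Sigma_k=\operatorname{diag}(S_k,R^z)$ and $\hat z_k=z_k+v_k^z$. Moreover,
$$\bar S_k:=\Lambda_kS_k'\Lambda_k^\top+Q_k^\xi+R^z,\qquad S_{k+1}^{-1}=\bar S_k^{-1}+(R_{k+1}^\xi)^{-1},\tag{10}$$
and, with $J_k=S_{k+1}\bar S_k^{-1}$,
$$\xi_{k+1}-m_{k+1}=J_k\big(\Lambda_k(\xi_k-m_k')+w_k^\xi-v_k^z\big)-(I-J_k)v_{k+1}^\xi.\tag{11}$$
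The same holds at $k=0$ if $\Sigma_0=\operatorname{diag}(S_0,R^z)$, with $v_0^z:=\hat z_0-z_0$.

### B. Polyhedral Constraints

**Theorem 2.** Let $\mathcal X$ be a polyhedron, and suppose that $\sup_{m,S}\|m'-\Pi_S(m)\|_S<\infty$. The rule is safe if and only if
$$S'S^{-1}r=r\quad\text{for all }r\in\mathcal X_\infty\text{ and all }(m,S).\tag{12}$$
If (12) fails at even one pair $(m,S)$, there is a time-invariant plant with $A^2=0$ and $C=I$ that has a feasible run with exponentially growing error. The only noise in this run is a constant sensor offset.

**Corollary 1.** The rule $\mathsf P^\circ$ is safe on every polyhedron. It has the smallest covariance among the safe rules with $m'=\Pi_S(m)$ whose covariance is at least that of $\mathsf P_1$.

For the standard rules, the failure also occurs under the modelled Gaussian noise and against an attacker who observes nothing.

**Theorem 3.** Let $\mathcal X$ be a polyhedron with interior, and let the rule be $\mathsf T$ or $\mathsf P_\theta$ with $0<\theta\le1$.

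(i) If every slack is bounded on $\mathcal X$, the rule is safe.

(ii) Otherwise there are a time-invariant plant with $A^2=0$ and $C=I$, a deterministic initial state and a deterministic attack such that $\mathbb E[\|\tilde x_k\|^2\mathbf 1_{\mathcal F_k}]$ grows at least exponentially. The noises and $e_0$ are independent centered Gaussian vectors with exactly the covariances used by the filter.

Boxes and two-sided speed limits fall under (i), while walls and non-negativity constraints fall under (ii). In case (ii), no fixed damping $\theta>0$ makes the rule safe, although the raw measurement $y_k$ already has bounded mean-square error.

### C. Non-convex Constraints

Call $\mathcal X$ *asymptotically convex* if for every $\delta>0$ there is $c$ such that each segment with endpoints $\xi_1,\xi_2\in\mathcal X$ lies within distance $\delta\|\xi_1-\xi_2\|+c$ of $\mathcal X$.

**Theorem 4.** A safe rule with $m'\in\mathcal X$ for all $(m,S)$ exists if and only if $\mathcal X$ is asymptotically convex. In that case the rule $m'=\Pi_S(m)$, $S'=S$ is safe.

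The complement of a bounded open obstacle passes this test. The union of two crossing lines does not.

### D. Stability Test for a Fixed Plant

Consider a time-invariant plant, the constraint $b^\top x\ge0$ and the rule $\mathsf P_1$. A run is *pinned* up to time $k$ if $b^\top\hat x_j^u<0\le b^\top x_j$ for all $j\le k$. On pinned runs, (3) and (5) give a recursion $\Sigma_{j+1}=\mathcal R(\Sigma_j)$ that does not depend on the data.

**Theorem 5.** Let Assumption 1 hold, and let $b^\top A^iG\ne0$ for some $i\ge0$. The iterates of $\mathcal R$ converge to a unique fixed point $\Sigma_\star>0$. Let $F_\star$ be the corresponding matrix in (7). The bound (2) holds for all pinned runs if and only if $F_\star$ has no real eigenvalue in $[1,\infty)$.

Negative and complex unstable eigenvalues are therefore harmless on pinned runs. The theorem makes no claim about runs in which the constraint is only intermittently active.

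## V. Example

### A. Vehicle Model

Take one axis of the double integrator of [7], with sampling time $h>0$:
$$A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}0\\h\end{bmatrix},\qquad C=I.$$
A wall imposes $\xi=x(1)\ge0$. The covariances $Q,R>0$ are constant, with $R_{12}\ge0$.

In the coordinates $\xi$ and $z=h\big(x(2)-R_{12}\xi/R_{11}\big)$, the two sensor noises are independent. After rescaling $d$, the plant has the form (9) with $R^\xi=R_{11}$ and
$$\Lambda=1+hR_{12}/R_{11},\qquad q:=Q^\xi+R^z=Q_{11}+h^2(R_{22}-R_{12}^2/R_{11}).$$

### B. Attack Scenario

The vehicle starts at rest at distance $M$ from the wall, and the attack is any constant acceleration $d>0$. The initial error is centered Gaussian and independent of the noises. Its covariance in the coordinates $(\xi,z)$ is $\Sigma_0=\operatorname{diag}(s_0,R^z)$. Let $\Phi$ be the standard normal distribution function.

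### C. Result

**Theorem 6.** (i) The filter with rule $\mathsf P_1$ is resilient for this plant if and only if $hR_{12}<q$.

(ii) Let $hR_{12}>q$ and use $\mathsf P_1$. With probability at least $\pi_M\Phi(-M/\sqrt{s_0})$, the constraint holds at all times, the position estimate is $0$ at all times, and $\xi_k/k^2\to dh^2/2$. Here $\pi_M$ does not depend on $s_0$, and $\pi_M\to1$ as $M\to\infty$.

(iii) Let $h=0.1$, $Q=0.01I$, $R_{11}=R_{22}=1$ and $R_{12}=0.5$. Then (ii) applies. If $\mathsf T$ is used instead, with $s_0=0.03$ and $M$ large, then with positive probability the state behaves as in (ii) while the position estimate stays in $[0,0.2]$.

For large $M$ and a vague initial estimate, $s_0\gg M^2$, the probability bound in (ii) is close to $1/2$. With uncorrelated sensors, as in the simulation of [7], part (i) gives resilience.

The plant in (ii) satisfies the hypotheses of [7, Theorem 2], whose covariance bounds follow from Lemma 1. Yet its mean-square error tends to infinity by Fatou's lemma. The gap is in the last step of Claim 1 there, where one matrix is replaced by another inside a semidefinite inequality on the basis of their norms.

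## VI. Conclusion

A correct state constraint can give an actuator attacker control over the estimation error. Condition (8) identifies the memoryless, covariance-non-increasing rules that prevent this for all plants under Assumption 1. On a polyhedron, the estimate may always be projected, but the covariance should be reduced only through linear functions that are bounded on the feasible set. An exact test for a general fixed plant under intermittent activation remains open.

## Appendix

### A. Proof of Lemma 1

For each fixed gain, (5) is monotone in $P_k$, so its minimum over the gains is monotone too. Since $P_k\le\Sigma_k$, induction bounds $\Sigma_k$ by the covariance of the unconstrained filter.

Optimality of the ordinary Kalman gain for the prior covariance $Q_k$ gives
$$\Sigma_{k+1}\ge\Omega_k\ge(Q_k^{-1}+C_{k+1}^\top R_{k+1}^{-1}C_{k+1})^{-1}.$$
Finally, $K_kR_{k+1}K_k^\top\le\Sigma_{k+1}$ bounds $K_k$. ∎

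### B. Proof of Lemma 2

Since $C=I$ and $G=[0\ \ I]^\top$, the admissible gains are $\begin{bmatrix}K^{(1)}&0\\K^{(2)}&I\end{bmatrix}$. Let $u$ be the prediction error of $\xi_{k+1}$, and let $\bar S$ be the covariance that the filter assigns to it. The two blocks of $e_{k+1}$ are
$$(I-K^{(1)})u-K^{(1)}v_{k+1}^\xi,\qquad -v_{k+1}^z-K^{(2)}(u+v_{k+1}^\xi).$$
The trace of (5) is minimized by $K^{(2)}=0$ and $K^{(1)}=\bar S(\bar S+R_{k+1}^\xi)^{-1}$. Hence $\Sigma_{k+1}$ is block diagonal, and (3) leaves the $z$ block unchanged.

Whenever this structure holds at time $k$, we have $u=\Lambda_k(\xi_k-m_k')+w_k^\xi-v_k^z$, $\bar S=\bar S_k$ and $K^{(1)}=I-J_k$. This gives (10) and (11). ∎

### C. Proof of Theorem 1

*Sufficiency.* By Lemma 1, choose $\varepsilon>0$ with $\varepsilon\bar p\|F_k\|^2\le\underline p/2$ for all $k$ and all data. Let $c$ be the constant in (8) for $\mathcal S=\{S:\underline pI\le S\le\bar pI\}$.

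Represent a vector $a$ by $Ea$ and the last $n-n_c$ entries of $a-T_kEa$. In these coordinates $\Sigma_k=\operatorname{diag}(S_k,Z_k)$ and $P_k=\operatorname{diag}(S_k',Z_k)$ for some $Z_k>0$. The errors $e_k$ and $\tilde x_k$ have the same second block. Hence, on $\mathcal F_k$, (8) gives
$$\|\tilde x_k\|_{P_k+\varepsilon\Sigma_k}\le\|e_k\|_{\Sigma_k}+c.\tag{13}$$
With $\rho^2=1-\underline p/(2\bar p)$, equation (5) gives
$$F_k(P_k+\varepsilon\Sigma_k)F_k^\top\le\Sigma_{k+1}-\tfrac12\underline pI\le\rho^2\Sigma_{k+1}.$$
By (7), therefore,
$$\|e_{k+1}\|_{\Sigma_{k+1}}\le\rho\,(\|e_k\|_{\Sigma_k}+c)+\underline p^{-1/2}\|\nu_{k+1}\|.$$
Iterating, and using (13) and Lemma 1, we obtain (2).

*Necessity.* We first show how to realize a prescribed error map in (9). Throughout, $w^z$ is modelled as independent of $w^\xi$ with covariance $I$, and $\Sigma_0=\operatorname{diag}(S_0,R^z)$.

**Claim 1.** Let $S>0$ and $HS_k'H^\top\le\sigma S$ with $0<\sigma<1$. Fix $\kappa\in(1,1/\sigma)$ and $\eta>0$ with $2\eta I\le\kappa(1-\kappa\sigma)S$. Set
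$$\Lambda_k=\kappa H,\quad R_{k+1}^\xi=\tfrac{\kappa}{\kappa-1}S,\quad R^z=\eta I,\quad Q_k^\xi=\kappa S-\kappa^2HS_k'H^\top-\eta I.$$
Then $\eta I\le Q_k^\xi\le\kappa S$ and $S_{k+1}=S$. If $w_k=0$ and $v_k^z=0$, then
$$\xi_{k+1}-m_{k+1}=H(\xi_k-m_k')-(1-\kappa^{-1})v_{k+1}^\xi.\tag{14}$$

*Proof.* The bounds on $Q_k^\xi$ follow from the choice of $\eta$. In Lemma 2 we get $\bar S_k=\kappa S$, $S_{k+1}=S$ and $J_k=\kappa^{-1}I$. □

Suppose that (8) fails for some $\varepsilon$ and $\mathcal S$. For each $j\ge1$ choose $\xi^j\in\mathcal X$, $m^j$ and $S^j\in\mathcal S$ with
$$\|a_j'\|_{W_j}\ge\|a_j\|_{S^j}+j,$$
where $a_j=\xi^j-m^j$, $a_j'=\xi^j-(m^j)'$ and $W_j=(S^j)'+\varepsilon S^j$. Since $W_j\ge\varepsilon S^j$, we have $\|a_j'\|\to\infty$. Define
$$H_j=\frac{a_j(a_j')^\top W_j^{-1}}{\|a_j'\|_{W_j}^2}.$$
Then $H_ja_j'=a_j$ and $H_jW_jH_j^\top=a_ja_j^\top/\|a_j'\|_{W_j}^2\le S^j$. The bound $W_j\ge\varepsilon S^j$ shows that the $H_j$ are bounded. The bound $W_j\ge(1+\varepsilon)(S^j)'$ shows that Claim 1 applies with $\sigma=1/(1+\varepsilon)$, and with the same $\kappa$ and $\eta$ for all $j$.

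Take $U=V=0$, $w=0$ and $v^z=0$. Divide time into consecutive blocks, the $j$th having $L_j+1$ instants, where $L_j\ge j+\sum_{i\le j}\|a_i\|$. The attack holds $\xi_k=\xi^j$ throughout block $j$. Initialize the filter at $(m^1,S^1)$ and define the steps as follows.

- Within block $j$, apply Claim 1 with $H=H_j$, $S=S^j$ and $v^\xi=0$.
- On the step entering block $j\ge2$, apply it with $H=0$, $S=S^j$ and $v^\xi=-a_j/(1-\kappa^{-1})$.

This defines one plant satisfying Assumption 1. By (14), $(m_k,S_k)=(m^j,S^j)$ throughout block $j$, so $\|\tilde x_k\|\ge\|a_j'\|$ there. For any $c$ and $\rho<1$, the right side of (2) at the end of block $j$ is $c+O(L_j\rho^{L_j})$, which is bounded in $j$. Hence (2) fails. ∎

### D. Proof of Theorem 2 and Corollary 1

Assume (12). A polyhedron is the sum of a polytope and its recession cone. Hence, for $\xi\in\mathcal X$, we can write $\xi-\Pi_S(m)=r+u$ with $r\in\operatorname{span}\mathcal X_\infty$ and $u$ uniformly bounded. Since $(S'+\varepsilon S)S^{-1}r=(1+\varepsilon)r$ and the projection is non-expansive in $\|\cdot\|_S$,
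$$\|r\|_{S'+\varepsilon S}\le\|r\|_S\le\|\xi-m\|_S+\|u\|_S.$$
The remaining part of $\xi-m'$ satisfies
$$\|u+\Pi_S(m)-m'\|_{S'+\varepsilon S}\le\varepsilon^{-1/2}\|u+\Pi_S(m)-m'\|_S,$$
which is bounded for $S\in\mathcal S$. Thus (8) holds.

Now let (12) fail at $(m,S,r)$, and put $\phi=S^{-1}r/\|r\|_S^2$. Since $S-S'\ge0$ and $(S-S')\phi\ne0$, the ratio $\sigma_0=\phi^\top S'\phi/\phi^\top S\phi$ is less than $1$. Choose $\lambda>1$ and $\sigma\in(0,1)$ with $\lambda^2\sigma_0\le\sigma$, and let $H=\lambda r\phi^\top$. Then
$$Hr=\lambda r,\qquad HS'H^\top=\lambda^2\sigma_0\,rr^\top/\|r\|_S^2\le\sigma S.$$
Use the constant matrices of Claim 1, with $U=-\Lambda^2$ and $V=-\Lambda$, and initialize the filter at $(m,S)$. Fix $\xi_*\in\mathcal X$ and let the attack produce $\xi_k=\xi_*+\lambda^kr\in\mathcal X$. Define the constant offset by
$$(1-\kappa^{-1})v^\xi=H(\xi_*-m')-(\xi_*-m).$$
By (14), $(m_k,S_k)=(m,S)$ for all $k$. The error $\xi_k-m'$ grows like $\lambda^k$, which proves the theorem.

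For the corollary, change coordinates so that $S=I$. Let $\mathcal U$ be the row space of $\bar{\mathcal B}$. The rule $\mathsf P_1$ subtracts from $I$ the orthogonal projector onto $\mathcal U$. The rule $\mathsf P^\circ$ subtracts the projector onto $\mathcal U\cap\mathcal X_\infty^\perp$, so it satisfies (12).

A competing rule subtracts a matrix between $0$ and the first projector, so its range lies in $\mathcal U$. By (12), its range also lies in $\mathcal X_\infty^\perp$. Being at most $I$, this matrix is at most the second projector. ∎

### E. Proof of Theorem 3

(i) Bounded slacks mean that $\mathcal Br=0$ on $\mathcal X_\infty$, so $\mathcal X_\infty$ is a subspace. For $\mathsf P_\theta$, (12) follows from (6).

For $\mathsf T$, choose coordinates with $S=I$ and $\Pi_S(m)=0$. The set $\mathcal X$ is the product of $\mathcal X_\infty$ and a subset of its orthogonal complement. The conditioned density factors accordingly, which gives (12).

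This density is proportional to $e^{-\|\xi\|^2/2}\,e^{m^\top\xi}\mathbf 1_{\mathcal X}(\xi)$. As $m^\top\xi\le0$ on $\mathcal X$, the last two factors are non-increasing along each ray from $0$. In polar coordinates, the radius is therefore stochastically dominated by that of a standard Gaussian vector. Hence $\|m'\|^2\le n_c$, and Theorem 2 applies.

(ii) There is $r\in\mathcal X_\infty$ with $-r\notin\mathcal X_\infty$, so the slack of some facet increases strictly along $r$. Put the origin in the relative interior of that facet, the first axis along $r$, and the other axes in the facet. This is permitted because both rules commute with affine maps, (11) is unaffected by translations, and a linear map applied to both $\xi$ and $z$ preserves the form (9).

Write $\xi=(\xi(1),\xi^\perp)$. For some $\delta>0$,
$$\{\xi(1)\ge0,\ \|\xi^\perp\|_\infty\le2\delta\}\subset\mathcal X\subset\{\xi(1)\ge0\}.$$
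Conditions on $\perp$ components are void if $n_c=1$. Let $\sigma=1-\theta$ for $\mathsf P_\theta$, and $\sigma=1/2$ for $\mathsf T$.

**Claim 2.** Let $\eta>0$ be small enough, depending on $\delta$ and $n_c$. Suppose that $S=\operatorname{diag}(s,S^\perp)$, $S^\perp\le\eta I$, $\|m^\perp\|_\infty\le\delta$ and $m(1)\le-3\sqrt s$. Then $0\le m'(1)\le\sqrt s$ and $S'_{11}\le\sigma s$.

*Proof.* The projection is $(0,m^\perp)$. It lies in the relative interior of the facet, so (6) gives $S'_{11}=(1-\theta)s$.

For $\mathsf T$, the first marginal density on $t\ge0$ is proportional to
$$e^{-t|m(1)|/s}\,e^{-t^2/(2s)}\,\chi(t),$$
where $\chi(t)$ is the $N(m^\perp,S^\perp)$ measure of the section of $\mathcal X$ at $t$. For small $\eta$ we have $1/2\le\chi\le1$. Without $\chi$, this law is stochastically dominated by an exponential law with second moment $2s^2/m(1)^2\le2s/9$. The factor $\chi$ at most doubles the second moment. The resulting bound $4s/9$ gives both assertions. □

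Take (9) with $\Lambda=\operatorname{diag}(a,0,\dots,0)$, where $a>0$ and $a^2\sigma<1$. Let $Q^\xi,R^\xi,R^z$ be diagonal, with all $\perp$ entries equal to $\eta$. Put
$$q=Q^\xi_{11}+R^z_{11},\qquad s_*=\frac{q}{1-a^2\sigma},\qquad\mu=\frac{aR^\xi_{11}}{R^\xi_{11}+s_*}.$$
Say that the filter is *locked* at time $k$ if $0\le m_k'(1)\le\sqrt{s_*}$ and $(S_k')_{11}\le\sigma s_*$. Let $N_k=|w_k^\xi(1)|+|v_k^z(1)|+|v_{k+1}^\xi(1)|$.

**Claim 3.** Suppose that the filter is locked at time $k$, that $\|m_{k+1}^\perp\|_\infty\le\delta$, and that
$$\xi_k(1)\ge0,\qquad\xi_{k+1}(1)+N_k+(a+3)\sqrt{s_*}\le\mu\,\xi_k(1).\tag{15}$$
Then $m_{k+1}(1)\le-3\sqrt{s_*}$, and the filter is locked at time $k+1$.

*Proof.* By (10), $\bar S_k$ is diagonal, with first entry at most $a^2\sigma s_*+q=s_*$. Thus $S_{k+1}$ is diagonal, $S_{k+1}\le\operatorname{diag}(s_*,\eta I)$, and $\mu/a\le(J_k)_{11}\le1$. By (11) and (15),
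$$m_{k+1}(1)\le\xi_{k+1}(1)-\mu\,\xi_k(1)+a\sqrt{s_*}+N_k\le-3\sqrt{s_*}.$$
Now apply Claim 2. □

Choose $a>1$ with $a^2\sigma<1$, take $R^\xi_{11}=1$, and make $q$ so small that $\mu>1$. Fix $\lambda\in(1,\mu)$. Set $U=-\Lambda^2$, $V=-\Lambda$, $Q=\operatorname{diag}(Q^\xi,Q^\xi)$ and $\Sigma_0=\operatorname{diag}(s_*,\eta I,R^z)$. Choose deterministic $x_0$ and $d$ so that $\mathbb E\xi_k=(M\lambda^k,0)$. Consider three events.

1. *Both (15) and $\xi_k(1)\ge M\lambda^k/2$ hold for all $k$.* Since $A^2=0$, the variance of $\xi_k(1)$ is bounded independently of $k$ and $M$. By Markov's inequality, the conditions at time $k$ fail with probability $O(M^{-1}\lambda^{-k})$. Fix $M$ so that this event has probability at least $1/2$.
2. *The initial estimate satisfies $m_0(1)\le-3\sqrt{s_*}$.* This has positive probability.
3. *All $\perp$ entries of $e_0$, and of the noises up to time $k$, are at most $\delta/3$ in absolute value.* This has probability at least $\pi^{k+1}$, where $\pi\to1$ as $\eta\to0$. Fix $\eta$ so that $\pi\lambda^2>1$.

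These events depend on disjoint sets of independent variables, so they are independent.

Note that $z_{j+1}^\perp=(w_j^z)^\perp$ and $\xi_{j+1}^\perp=z_j^\perp+(w_j^\xi)^\perp$. Each entry of $m_{j+1}^\perp$ is a convex combination of the corresponding entries of $z_j+v_j^z$ and $\xi_{j+1}+v_{j+1}^\xi$. The third event therefore gives $\|\xi_j^\perp\|_\infty\le\delta$ and $\|m_j^\perp\|_\infty\le\delta$ for $j\le k$.

On the intersection of the three events, $\mathcal F_k$ holds, and Claims 2 and 3 keep the filter locked up to time $k$. Thus $\|\tilde x_k\|\ge M\lambda^k/2-\sqrt{s_*}$ there. For large $k$, the expectation is at least a positive multiple of $(\pi\lambda^2)^k$. ∎

### F. Proof of Theorem 4

Let the rule be safe, with $m'\in\mathcal X$. Take $S=I$ and $m=(1-t)\xi_1+t\xi_2$, where $\xi_1,\xi_2\in\mathcal X$ and $0\le t\le1$. Put $L=\|\xi_1-\xi_2\|$. Since $S'\le I$, (8) gives $\|\xi_i-m'\|\le\sqrt{1+\varepsilon}\,(\|\xi_i-m\|+c)$. Hence
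$$\begin{aligned}\|m-m'\|^2&=(1-t)\|\xi_1-m'\|^2+t\|\xi_2-m'\|^2-t(1-t)L^2\\&\le\varepsilon L^2+(1+\varepsilon)(cL+c^2).\end{aligned}$$
As $\varepsilon$ is arbitrary, $\mathcal X$ is asymptotically convex.

Conversely, take $m'=\Pi_S(m)$, $S'=S$ and $\xi\in\mathcal X$. Put $L=\|\xi-m\|_S\ge\|m'-m\|_S$. Let $u$ be the point of the segment $[\xi,m']$ nearest to $m$, and let $\eta$ be its distance to $\mathcal X$, both in $\|\cdot\|_S$. The segment has length at most $2L$. So for every $\delta>0$ we have $\eta\le\delta L+c$, uniformly over $S\in\mathcal S$.

We also have $\|m-m'\|_S\le\|m-u\|_S+\eta$. The projection inequality for the segment gives
$$\|\xi-u\|_S\le L,\qquad\|m'-u\|_S^2\le\|m-m'\|_S^2-\|m-u\|_S^2\le2L\eta.$$
For small $\delta$ it follows that $\|\xi-m'\|_S\le L+\sqrt{2L\eta}\le\sqrt{1+\varepsilon}\,L+c$. This is (8). ∎

### G. Proof of Theorem 5

For $\Sigma>0$ let $\gamma=\Sigma b/(b^\top\Sigma b)$ and $\Gamma=I-\gamma b^\top$. On a pinned run, $P=\Gamma\Sigma\Gamma^\top$. With $D=F\Gamma$ we have $\mathcal R(\Sigma)=D\Sigma D^\top+\Omega$.

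**Claim 4.** Every orbit of $\mathcal R$ converges exponentially to the same fixed point $\Sigma_\star>0$, and $D_\star$ has spectral radius less than $1$.

*Proof.* By Lemma 1, $D_k\Sigma_kD_k^\top\le(1-\underline p/\bar p)\Sigma_{k+1}$. Hence $D_k\cdots D_0$ decays exponentially along every orbit.

The vector $\gamma$ minimizes $(I-\gamma b^\top)\Sigma(I-\gamma b^\top)^\top$ in the semidefinite order, and $K$ minimizes (5). Using at $\Sigma^\circ$ the gains computed at $\Sigma$ therefore gives
$$\mathcal R(\Sigma^\circ)-\mathcal R(\Sigma)\le D(\Sigma^\circ-\Sigma)D^\top.$$
By this inequality and its symmetric counterpart, any two orbits approach each other exponentially. Comparing an orbit with its own shift shows that it converges exponentially. The limit is a fixed point by continuity, and the constant orbit gives the assertion on $D_\star$. □

Put $\alpha_k=b^\top x_k\ge0$ and $\beta_k=-b^\top\hat x_k^u>0$. Then
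$$\alpha_k+\beta_k=b^\top e_k,\qquad\tilde x_k=e_k-\gamma_k\beta_k=\Gamma_ke_k+\gamma_k\alpha_k.\tag{16}$$
In particular, $\alpha_k$ and $\|\tilde x_k\|$ are at most $c\|e_k\|$.

*Sufficiency.* The gains are smooth functions of $\Sigma$. By (7), (16) and Claim 4,
$$e_{k+1}=D_\star e_k+F_\star\gamma_\star\alpha_k+\nu'_{k+1},\qquad\|\nu'_{k+1}\|\le\|\nu_{k+1}\|+\epsilon_k\|e_k\|,\tag{17}$$
where $(\epsilon_k)$ is summable and does not depend on the data. Set $\nu_0'=\nu_0=e_0$.

Let $f_1(t)=\det(I-tF_\star)$ and $f_2(t)=\det(I-tD_\star)$. Since $F_\star=D_\star+F_\star\gamma_\star b^\top$, the matrix determinant lemma gives
$$f_1(t)/f_2(t)=1-t\,b^\top(I-tD_\star)^{-1}F_\star\gamma_\star.$$
Write $\alpha(t)=\sum_j\alpha_jt^j$, and similarly for the other sequences. For a run pinned up to time $k$, (16) and (17) give, modulo $t^{k+1}$,
$$f_1(t)\alpha(t)+f_2(t)\beta(t)=f_2(t)\,b^\top(I-tD_\star)^{-1}\nu'(t).\tag{18}$$

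By the eigenvalue hypothesis and Claim 4, $f_1$ and $f_2$ are positive on $[0,\tau]$ for some $\tau>1$. Bernstein's theorem (see [16]) states that a polynomial positive on $[0,1]$ is, for all large $N$, a non-negative combination of the polynomials $t^j(1-t)^{N-j}$, $0\le j\le N$. For large $N$, both series $f_i(t)(1-t/\tau)^{-N}$ therefore have non-negative coefficients, and their constant terms are $1$.

Multiply (18) by $(1-t/\tau)^{-N}$. The coefficient of $t^k$ on the left is at least $\alpha_k$, because all its terms are non-negative. On the right, $\nu'(t)$ is multiplied by a function analytic in a disc of radius greater than $1$. So, for some $\rho<1$,
$$\alpha_k\le c\sum_{j\le k}\rho^{k-j}\|\nu_j'\|.$$
By (17), the same bound holds for $\|e_k\|$ with larger $c$ and $\rho<1$. The numbers $u_k=\rho^{-k}\|e_k\|$ then satisfy
$$u_k\le c\sum_{j\le k}\rho^{-j}\|\nu_j\|+c\sum_{j<k}\epsilon_ju_j.$$
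The discrete Gronwall inequality gives $u_k\le c\sum_{j\le k}\rho^{-j}\|\nu_j\|$, and (2) follows.

*Necessity.* Let $F_\star\psi=\lambda\psi$ with real $\psi\neq0$ and $\lambda\ge1$. If $b^\top\psi=0$, then $D_\star\psi=\lambda\psi$, contrary to Claim 4. So we may assume that $b^\top\psi=1$. Take $\Sigma_0=\Sigma_\star$ and the constant noises $w_k=\gamma_\star$, $v_k=-C\gamma_\star$. Then $\nu_k=\gamma_\star$ for $k\ge1$.

Let $i$ be the least index with $b^\top A^iG\ne0$. The rows $b^\top,\dots,b^\top A^i$ are linearly independent: a relation with highest power $j$, multiplied by $A^{i-j}G$, would give $b^\top A^iG=0$. Thus $x_0$ can be chosen to prescribe $\alpha_0,\dots,\alpha_i$, and $d_k$ to prescribe $\alpha_{k+i+1}$.

Arrange $\alpha_k=M\lambda^k$ with $M>0$, and take $e_0=M\psi+\gamma_\star$. By induction, (7) and (16) give
$$e_k=M\lambda^k\psi+\gamma_\star,\qquad\beta_k=1,\qquad\tilde x_k=M\lambda^k\psi.$$
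The run is pinned forever. Inequality (2) would bound $\limsup_k\|\tilde x_k\|$ independently of $M$, which is impossible. ∎

### H. Proof of Theorem 6

(i) By Lemma 2, the eigenvalues of $F_\star$ are $0$ and
$$\mu=\frac{\Lambda R_{11}}{R_{11}+q}=\frac{R_{11}+hR_{12}}{R_{11}+q}.$$
If $\mu\ge1$, Theorem 5 excludes resilience, since $b^\top AG=h^2\ne0$.

Suppose that $\mu<1$. For $k\ge1$ we have $\bar S_k\ge q$, so $0<J_k\Lambda\le\mu$ whether or not the constraint is active. Also $|\xi_k-m_k'|\le|\xi_k-m_k|$ on $\mathcal F_k$. Hence (11) is a contraction driven by the noise, and the error in $z_k$ is $-v_k^z$. The first step is controlled by (7) and $\|\tilde x_0\|_{\Sigma_0}\le\|e_0\|_{\Sigma_0}$. This gives (2).

(ii) Claims 2 and 3 apply with $n_c=1$, $a=\Lambda$, $\sigma=0$, $s_*=q$ and $\mu>1$. Write $\xi_k=M+\zeta_k$, where $\zeta_k$ is the position of a vehicle started at rest at the origin. By the strong law of large numbers, almost surely $\zeta_k/k^2\to dh^2/2$ and $N_k/k\to0$.

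Consequently, both $\zeta_k$ and $\mu\zeta_k-\zeta_{k+1}-N_k$ are almost surely bounded below. So (15) holds for all $k$ once $M$ exceeds a finite random threshold. The probability $\pi_M$ that (15) holds for all $k$ therefore tends to $1$.

This event is independent of the event $m_0<0$, which has probability $\Phi(-M/\sqrt{s_0})$ and gives $m_0'=0$ and $S_0'=0$. On their intersection, Claim 3 gives $m_k<0$, and hence $m_k'=0$, for every $k$.

(iii) Here $\Lambda=1.05$ and $q=0.0175<0.05=hR_{12}$. For $\mathsf T$ we have $\sigma=1/2$, so
$$s_*=\frac{0.0175}{0.44875}\in(0.03,\,0.04),\qquad\mu>\frac{1.05}{1.04}>1.$$
By Claim 2, the event $m_0\le-3\sqrt{s_0}$ locks the filter at time $0$, and it has positive probability. The argument of (ii) then keeps the filter locked forever with positive probability. On that event $0\le m_k'\le\sqrt{s_*}<0.2$. ∎
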